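# EXACT RECOVERY OF HIDDEN GROUP COMPOSITIONS BY ROTATING ONE WORD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A product in a finite group can be reconstructed from its values near one reference input, even when every position and the output are independently relabelled. This is the main theorem of *Generalised Rules from Compositional Structure*. We prove the underlying factorisation by writing it out as one word, in which every unwanted block is a rotation of a word equal to the identity. The proof uses only the fact that $uv=1$ implies $vu=1$, and needs no inductive invariant or normal form. The recovery algorithm and both lower bounds follow with their original constants. A further short argument removes the logarithm from the query bound, and a coin-tossing argument proves the companion cancellation law.

## 1 INTRODUCTION

A hidden composition translates $p$ symbols into elements of a group of order $q$, multiplies them in order, and translates the product into an answer. The source paper (Anonymous, 2027) shows that such a function is an ordered product of its own one-variable restrictions, under a suitable operation on answers. Queries that change at most two positions of a reference input therefore determine it. We ask: *how little is needed to prove this?*

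The source proof formulates a stronger statement about every partial product and establishes it by induction. The classical alternative changes all the dictionaries so that each reference symbol means the identity. Both preparations can be omitted. Once the claimed product is written out, the letters of the desired answer appear in the correct order, and the blocks between them are all trivial for the same reason.

This note contains three things.

- **A direct proof of the main theorem.** We prove the factorisation (Theorem 1 of the source) in one paragraph and deduce the complete recovery statement (its Theorem 3).
- **A linear query bound.** Recovering the operation takes at most $\frac32(q-1)$ queries. The whole task therefore has query complexity $\Theta(pq)$ for $q\ge3$.
- **One argument for the cancellation law.** The identity, the upper bound and the tightness claim in Theorem 2 of the source all follow from conditioning on coin tosses.

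The main proof is in Appendix A, and its recovery consequences are in Appendix B. The other two results are not needed for it. No proof relies on a cited result.

## 2 RELATED WORK

**Relabelled group products.** The factorisation and the recovery problem are taken from Anonymous (2027). The operation $yH^{-1}z$ is classical in the theory of group isotopes (Albert, 1943), whose canonical decompositions were studied by Sokhatskii (1995). For the group of order two, the factorisation is the identity behind the Shapka test of Dinur & Golubev (2019). Rotating a word equal to the identity is a standard device, used for example in Post's (1940) theory of polyadic groups. The block that we cancel also occurs in the source's inductive step. Our simplification is to cancel all these blocks in place, with no intermediate statement.

**Reconstructing group tables.** Recovering a table from the columns of a generating set is the method that the source adopts from Bedford et al. (2003). We keep this method, phrased as following paths, and we keep the source's two lower-bound arguments. Zumbrägel et al. (2008) recover an abelian group with $q$ product queries by charging queries to newly found elements. For arbitrary groups, Balister et al. (2026) obtain $2q-1$ queries through three lemmas on cyclic subgroups and alternating words, and then improve this to $(1+o(1))q$. A linear bound for group tables is thus already known. Appendix C combines the same charging principle with the coset enumeration of Todd & Coxeter (1936). It is shorter than the proof of $2q-1$ and has a smaller constant, but is asymptotically weaker than $(1+o(1))q$.

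**Uniform uncertainty.** The source proves its cancellation law by multilinear expansion, treating the decoder and partially known dictionaries separately. We instead split a uniform component off each stochastic matrix. This is Doeblin's device from Markov chain theory (see Lindvall, 1992).

## 3 FRAMEWORK FOR HIDDEN COMPOSITIONS

### 3.1 TASKS

Let $G$ be a group of order $q\ge2$, written multiplicatively, and let $Q$ and $Y$ be alphabets of size $q$. A *task* of arity $p\ge2$ is a function

$$F(x_1,\dots,x_p)=\phi\big(g_1(x_1)\cdots g_p(x_p)\big),\tag{1}$$

where the *dictionaries* $g_i:Q\to G$ and $\phi:G\to Y$ are bijections. The class $\mathcal H_{q,p}$ contains all such functions, over all groups of order $q$.

### 3.2 QUERIES AND SUFFICIENCY

A learner knows $Q$, $Y$ and $p$, and may *query* values of $F$. Fix any *anchor* $a\in Q^p$. The *radius* of a query is the number of positions in which it differs from $a$. A set of examples is *sufficient* if no other member of $\mathcal H_{q,p}$ agrees with $F$ on it.

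### 3.3 SOFT COMPOSITION

For the cancellation law only, $G$ may carry any Latin operation, with products bracketed from the left. The dictionaries become row-stochastic matrices $P_1,\dots,P_p,D$. On input $x$, the *composer* draws an element from row $x_i$ of each $P_i$ independently, multiplies these elements, and draws an answer from the resulting row of $D$. Let $f(x)$ be the distribution of that answer.

We write $\mathcal B_p$ for the multilinear extension of the $p$-fold product, $\mathbf u$ for the uniform vector, $\mathbf e_y$ for the point mass at $y$, and $J$ for the matrix with all entries $1/q$.

## 4 RESEARCH QUESTIONS

**RQ1:** Why does a task factor through its one-variable restrictions?

**RQ2:** Which queries are sufficient, and which are necessary, for recovery?

**RQ3:** Is the logarithm in the recovery bound needed?

**RQ4:** Why do $k$ uncertain dictionaries leave a signal of order $k$?

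## 5 RESULTS AND ANALYSIS

### 5.1 A1: THE UNWANTED BLOCKS ARE ROTATIONS OF ONE TRIVIAL WORD

Following the source, define

$$\begin{aligned}
&\text{Anchor maps:} && s_i(t)=F(a_1,\dots,a_{i-1},t,a_{i+1},\dots,a_p),\\
&\text{Anchor answer:} && e_Y=F(a)=s_i(a_i),\\
&\text{Anchor product:} && H=g_1(a_1)\cdots g_p(a_p),\\
&\text{Observed operation:} && y\odot z=\phi\big(\phi^{-1}(y)\,H^{-1}\,\phi^{-1}(z)\big).
\end{aligned}$$

**Theorem 1 (Exact factorisation; source Theorem 1).** *For every task, every anchor and every $x\in Q^p$,*

$$F(x)=s_1(x_1)\odot\cdots\odot s_p(x_p).\tag{2}$$

The case $p=3$ shows the whole mechanism. With $h_i=g_i(a_i)$ and $b_i=g_i(x_i)$, the right side is $\phi$ applied to

$$b_1\;\underbrace{h_2h_3H^{-1}h_1}_{1}\;b_2\;\underbrace{h_3H^{-1}h_1h_2}_{1}\;b_3 .$$

Both marked blocks are rotations of $h_1h_2h_3H^{-1}=1$. Appendix A gives the proof for all $p$ and compares it with the earlier routes.

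### 5.2 A2: RADIUS TWO SUFFICES

**Theorem 2 (Recovery and information requirements; source Theorem 3).** *Let $p,q\ge2$.*

1. *A deterministic adaptive algorithm recovers every task from queries of radius at most two. If it selects $d$ generators, its query count satisfies*
$$N\le1+(p+d)(q-2),\qquad d\le\lfloor\log_2q\rfloor.$$
*The collected examples are sufficient within $\mathcal H_{q,p}$.*
2. *If a class allows two distinct observed group laws with a common identity, and arbitrary anchor maps, then radius-one queries are insufficient in the worst case.*
3. *Even if $\odot$ is supplied, worst-case exact identification requires*
$$N\ge\lceil p\log_q((q-1)!)\rceil,$$
*which is $\Omega(pq)$ for $q\ge3$.*

The algorithm learns $p+d$ bijections, each with one value known in advance. These are the anchor maps and $d$ columns of the table of $\odot$. The proof is in Appendix B.

### 5.3 A3: THE LOGARITHM CAN BE REMOVED

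**Theorem 3 (Linear recovery).** *The table of a group of order $q$ with known identity can be recovered from at most $\frac32(q-1)$ product queries. Hence every task can be recovered from at most*

$$1+p(q-2)+\tfrac32(q-1)$$

*queries of radius at most two.*

With Theorem 2(3), this gives query complexity $\Theta(pq)$ for $q\ge3$. The saving comes from querying each generator once per coset of a known subgroup. The proof is in Appendix C.

### 5.4 A4: A SIGNAL MUST SURVIVE $k$ COIN TOSSES

**Theorem 4 (Cancellation law; source Theorem 2).** *For every finite Latin operation and all zero-sum vectors $\delta_i$,*

$$\mathcal B_p(\mathbf u+\delta_1,\dots,\mathbf u+\delta_p)=\mathbf u+\mathcal B_p(\delta_1,\dots,\delta_p).\tag{3}$$

*Let $0<\epsilon\le1$, and select $k\ge1$ of the $p+1$ dictionaries.*

1. *If all entries of the selected dictionaries lie within $\epsilon/q$ of $1/q$, then $\|f(x)-f(x')\|_1\le2\epsilon^k$ for all $x,x'$.*
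2. *If each selected dictionary equals $(1-\epsilon)J+\epsilon\Pi$, where $\Pi$ is its correct permutation matrix, and the others are correct, then $f(x)=\mathbf u+\epsilon^k(\mathbf e_{F(x)}-\mathbf u)$.*

Each selected dictionary returns uniform noise with probability $1-\epsilon$, and one such event erases all dependence on the input. The proof is in Appendix D.

## 6 DISCUSSION AND CONCLUSION

The main theorem rests on the single relation $h_1\cdots h_pH^{-1}=1$, read from $p-1$ different starting points. The earlier proofs were already elementary, so the gain lies in removing their intermediate constructions. The proof also shows where each hypothesis enters. Factorisation holds for infinite groups and arbitrary input maps $g_i$. Finiteness and bijective input dictionaries are used only to turn it into a recovery algorithm.

## A EXACT FACTORISATION

### A.1 PROOF OF THEOREM 1

Identify $Y$ with $G$ through $\phi$, so that $y\odot z=yH^{-1}z$. Put $h_i=g_i(a_i)$ and $b_i=g_i(x_i)$. The right side of (2) is the following word, read row by row:

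$$\begin{matrix}
\boxed{b_1}&h_2&\cdots&h_p&H^{-1}\\
h_1&\boxed{b_2}&\cdots&h_p&H^{-1}\\
\vdots&&\ddots&&\vdots\\
h_1&h_2&\cdots&\boxed{b_p}&
\end{matrix}$$

Between $b_i$ and $b_{i+1}$ stands $h_{i+1}\cdots h_pH^{-1}h_1\cdots h_i$. This is a rotation of $h_1\cdots h_pH^{-1}=1$, so it equals $1$, because $uv=1$ implies $vu=1$. What remains is $b_1\cdots b_p=F(x)$. ∎

### A.2 COMPARISON WITH EARLIER ROUTES

Table 1 compares this proof with the source proof and with the standard normalisation of a group isotope, which is the shortest other argument we know.

Table 1: **Ingredients of three proofs of Theorem 1.** Here $A_i=h_1\cdots h_i$.

| Proof | Intermediate construction | What must be checked |
|---|---|---|
| Source, Appendix D.2 | A formula for every partial product, with prefixes and suffixes | A base case, and an inductive step containing the cancellation |
| Normalisation | New dictionaries $A_{i-1}g_i(\cdot)A_i^{-1}$ and $r\mapsto\phi(rH)$ | That they reproduce $F$, the maps $s_i$ and the operation $\odot$ |
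| Appendix A.1 | None | That the block between $b_i$ and $b_{i+1}$ is a rotation of $h_1\cdots h_pH^{-1}$ |

## B ADAPTIVE RECOVERY AND LOWER BOUNDS

This appendix proves Theorem 2. The operation $yH^{-1}z$ is associative, has identity $H$, and gives $y$ the inverse $Hy^{-1}H$. Thus $(Y,\odot)$ is a group with identity $e_Y$. Each $s_i$ is a composite of dictionaries and group translations, so it is a bijection. By Theorem 1,

$$y\odot z=F\big(s_1^{-1}(y),s_2^{-1}(z),a_3,\dots,a_p\big).\tag{4}$$

### B.1 ALGORITHM AND QUERY COUNT

A bijection between sets of size $q$ with one known value can be learned from $q-2$ further values, since the last is forced. Query $e_Y=F(a)$, and learn each $s_i$ in this way from $s_i(a_i)=e_Y$. By (4), any *column* $y\mapsto y\odot c$ can then be learned with $q-2$ queries of radius at most two, since it sends $e_Y$ to $c$.

While some $c$ cannot be reached from $e_Y$ by applying learned columns, learn the column of the first such $c$ in a fixed ordering of $Y$. As $Y$ is finite, the reachable elements form the subgroup generated by the chosen elements. Each round adds a disjoint coset, so the number $d$ of rounds satisfies $2^d\le q$.

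At the end, every $z$ is reached from $e_Y$ by some sequence of learned columns. By associativity, the same sequence takes any $y$ to $y\odot z$. Hence $\odot$ is known, and (2) gives $F$ after at most $1+(p+d)(q-2)$ queries.

Any task that agrees with the collected examples produces the same run and the same output. It therefore equals $F$, which proves sufficiency. ∎

### B.2 LOWER BOUNDS

Take any group law $*$ on $Y$ with identity $e$, and any bijections $\sigma_i:Q\to Y$ with $\sigma_i(a_i)=e$. The task $\sigma_1(x_1)*\cdots*\sigma_p(x_p)$ has anchor maps $\sigma_i$ and observed operation $*$. A task determines its anchor maps and, by (4), its observed operation. Different choices therefore give different functions.

Fix the $\sigma_i$ and change the law, keeping its identity. The function changes, while all answers of radius at most one stay the same. This proves part 2.

Now fix the law and vary the $\sigma_i$. There are $((q-1)!)^p$ functions, and an algorithm making at most $N$ queries has at most $q^N$ possible answer sequences. Hence $q^N\ge((q-1)!)^p$. For a randomised algorithm that is always exact, fix its random choices first. Finally, $j(q-j)\ge q-1\ge\sqrt q$ for $1\le j<q$ and $q\ge3$. Multiplying over $j$ gives $\log_q((q-1)!)\ge(q-1)/4$, which proves part 3. ∎

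## C RECOVERY ONE COSET AT A TIME

This appendix proves Theorem 3. Write the unknown law by juxtaposition, with identity $e$. Before stage $j$, we know the table of $K=\langle c_1,\dots,c_{j-1}\rangle$, and $|K|\ge2^{j-1}$. Initially $K=\{e\}$.

**One stage.** If $K$ is not the whole group, choose $c_j\notin K$. Keep a list $T$ of representatives of distinct cosets $Kt$, beginning with $e$, such that $ht$ is known for all $h\in K$ and $t\in T$. For each listed $t$ and each $i\le j$, obtain $tc_i$. If it lies in no listed coset, append it to $T$ and query its left multiples by the elements of $K\setminus\{e\}$.

**Correctness.** When the list is exhausted, each $tc_i$ has a known expression $h't'$ with $h'\in K$ and $t'\in T$. Then

$$(ht)c_i=(hh')t'$$

is known for every $h\in K$. So $KT$ is closed under right multiplication by the generators, and these multiplications are known. Since $e\in KT\subseteq\langle c_1,\dots,c_j\rangle$, the set $KT$ equals this subgroup. Following paths as in Appendix B.1 gives its whole table. Its order is at least $2|K|$, so the next stage can begin.

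**Cost.** The representative $e$ needs no queries. Every other representative brings $|K|$ new elements and costs at most

$$j+|K|-1\le\tfrac32|K|$$

queries, because $j-1\le2^{j-2}\le|K|/2$. There are $q-1$ new elements in all, so the total is at most $\frac32(q-1)$.

For a task, first learn the anchor maps with $1+p(q-2)$ queries. Then answer each product query by (4), and recover $F$ by (2). ∎

## D CANCELLATION BY COIN TOSSING

This appendix proves Theorem 4. Suppose that each of the $k$ selected dictionaries has the form $M=(1-\epsilon)J+\epsilon M'$, with $M'$ row-stochastic. To sample from $M$, toss an independent coin. Use $M'$ on heads, which has probability $\epsilon$, and return a uniform element on tails.

If the decoder's coin shows tails, the answer is uniform. If an input coin shows tails, the latent product is uniform, because a Latin product is a bijection in each argument. In either case, the conditional distribution of the answer does not depend on $x$. Therefore

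$$f(x)=\epsilon^kf'(x)+(1-\epsilon^k)w,\tag{5}$$

where $f'$ is the composer with each selected $M$ replaced by $M'$, and $w$ is a distribution independent of $x$.

**Upper bound.** Under the hypothesis of part 1, $M'=J+(M-J)/\epsilon$ is row-stochastic. Subtracting (5) at $x$ and $x'$ gives the bound.

**Tightness.** In part 2, $f'(x)=\mathbf e_{F(x)}$. Also $w=\mathbf u$, since a permutation decoder preserves uniformity. Equation (5) is then the stated formula.

**The identity.** Suppose first that each $\mathbf u+\delta_i$ is a distribution. Tossing coins for all $p$ inputs, with the identity decoder, gives

$$\mathcal B_p(\mathbf u+\epsilon\delta_1,\dots,\mathbf u+\epsilon\delta_p)=\epsilon^p\,\mathcal B_p(\mathbf u+\delta_1,\dots,\mathbf u+\delta_p)+(1-\epsilon^p)\mathbf u.$$

Comparing coefficients of $\epsilon^p$ gives (3). Both sides of (3) are polynomial in the $\delta_i$ and agree for all small zero-sum vectors, so they agree for all zero-sum vectors. ∎
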